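\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\cnv}{cnv}
\def\R{\mathbb R}
\def\A{\mathcal A}
\def\Z{\mathcal Z}
\def\M{\mathbf M}
\def\F{\mathbf F}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\ox{\bar x}
\def\oo{\bar\omega}
\def\os{\bar\sigma}
\def\vol{\mathrm{vol}}

\title{\bf Variational Convexity of the Area Functional\\ in Banach Spaces of Currents}
\author{Claude}
\date{Autonomous unpublished manuscript}

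\begin{document}
\maketitle

\noindent
{\small{\bf Abstract.} This paper studies the area of integral $m$-cycles in a closed $n$-dimensional Riemannian manifold as an extended-real-valued function on the dual of the Sobolev space $H^{s,p}$ of $m$-forms. We ask when this function is variationally convex at a smooth, closed, oriented, embedded minimal submanifold of multiplicity one. Let $k=n-m$, $1<p<\infty$, and $s>k/p$. If $s>\max\{n/p,\,2+k/p\}$, then variational convexity and tilt stability are both equivalent to strict stability of the submanifold, and the second variation gives the exact moduli. If $s\le 2+k/p$ or $s<n/p$, then both properties fail at every such submanifold, and so does prox-regularity. This decides all exponents except $s=n/p$ when $m>2p$. The results hold in every codimension, and also for submanifolds whose mean curvature is prescribed by a smooth form.}

\section{Introduction}\label{intro}

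A function is {\em variationally convex} when its subgradients and the associated function values, near a given point of the subdifferential graph, are those of a convex minorant. Rockafellar \cite{R19} introduced this property in finite dimensions, where it now has envelope and second-order characterizations \cite{Gf,KMP,Rtests}. Khanh, Khoa, Mordukhovich, and Phat \cite{KKMP,KKMP2} carried it over to Banach spaces and related it to local monotonicity, Moreau envelopes, and tilt stability.

Those characterizations treat the space as given. A functional of the calculus of variations, however, can be placed in many Banach spaces, and the choice determines both the nearby competitors and the admissible tilts. This raises two questions. Are the basic nonconvex functionals of that subject variationally convex at their stable critical points? If so, in which spaces? We study these questions for the {\em area functional} on integral cycles. Its domain contains no nontrivial line segment, and every neighborhood of a smooth submanifold contains singular cycles and cycles of other topological types.

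Let $\Sigma$ be a smooth, closed, oriented, embedded minimal submanifold of dimension $m$ and codimension $k$ in a closed Riemannian $n$-manifold, taken with multiplicity one. We work in the dual $X$ of the space $H^{s,p}$ of $m$-forms, where $1<p<\infty$ and $s>k/p$. Our main results, Theorems~\ref{main} and \ref{neg}, are as follows.
\begin{itemize}
\item If $s>\max\{n/p,\,2+k/p\}$, then the area is prox-regular at $\Sigma$. It is variationally convex there if and only if $\Sigma$ is strictly stable, and if and only if $\Sigma$ is a tilt-stable local minimizer. Its exact modulus of convexity is the infimum of a Rayleigh quotient of the second variation.
\item If $s\le 2+k/p$ or $s<n/p$, then prox-regularity, variational convexity, and tilt stability all fail, however stable $\Sigma$ may be.
\end{itemize}
The only case left open is $s=n/p$ with $m>2p$. For example, on the Hilbert scale of a three-manifold, the area is variationally convex at a strictly stable surface exactly when $s>5/2$, and the length is variationally convex at a strictly stable geodesic exactly when $s>3$. Variational convexity at $\Sigma$ always fails in the flat norm, the customary norm of geometric measure theory (Remark~\ref{flat}). The positive result applies to submanifolds that have no local calibration (Example~\ref{lens}), so it does not come from relaxing the area to real currents.

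The closest earlier results concern local minimality. White \cite{W} proved that a strictly stable submanifold minimizes in its homology class within a tubular neighborhood. Minimality of hypersurfaces in $L^1$-neighborhoods was obtained by Morgan and Ros \cite{MR} and, with a quadratic estimate, by Acerbi, Fusco, and Morini \cite{AFM}. Inauen and Marchese \cite{IM} proved quadratic growth in the flat distance in every codimension, allowing also elliptic integrands and boundaries. Variational convexity asks for more: the minimality must hold, on one fixed neighborhood, at {\em every} nearby cycle of nearly the same area that is stationary for {\em some} small tilt. Theorem~\ref{growth} gives such a uniform estimate. At the reference point it returns the estimate of \cite{IM} for the area of closed submanifolds. For planar sets, stability of minimizers under $C^1$ perturbations of a prescribed curvature was studied by De Castro, Duval, and Petit \cite{DDP}. Dual Hilbert norms on currents are used in shape analysis \cite{VG}. We know of no earlier result that identifies the above thresholds.

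Our reduction from cycles to graphs, by penalization and regularity theory, follows the scheme of \cite{W,CL,AFM,IM}. The additional difficulty is that the tilts are rough. The mean curvature that they prescribe can be unbounded, and a general cycle need not move differentiably in $X$ under a smooth flow.

Section~\ref{prel} fixes the setting and states the results that we quote. Section~\ref{sub} shows that limiting subgradients of the area satisfy a prescribed mean curvature equation. Section~\ref{second} proves the characterization of variational convexity and applies it to Moreau envelopes and the proximal point method. Section~\ref{fail} proves the negative results. We follow \cite{Mor} for variational analysis and \cite{Fed,Sim} for currents. The letter $C$ denotes positive constants that may change from line to line.

\section{Preliminaries on Subgradients and Currents}\label{prel}

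Let $\ph\colon X\to(-\infty,\infty]$ be a proper lower semicontinuous (l.s.c.) function on a reflexive Banach space. At a point $x$ where $\ph$ is finite, the {\em regular subdifferential} $\widehat\partial\ph(x)$ consists of all $x^*\in X^*$ with
$$\ph(x')\ge\ph(x)+\la x^*,x'-x\ra+o(\|x'-x\|).$$
The {\em limiting subdifferential} $\partial\ph(x)$ consists of the weak limits of sequences $x_j^*\in\widehat\partial\ph(x_j)$ with $x_j\to x$ and $\ph(x_j)\to\ph(x)$; see \cite[Theorem~2.34]{Mor}.

\begin{Definition}[\cite{R19,KKMP}]\label{def:vc}
The function $\ph$ is {\em variationally convex} at $\ox$ for $\ox^*\in\partial\ph(\ox)$ if there are a convex neighborhood $U\times V$ of $(\ox,\ox^*)$, a number $\ve>0$, and an l.s.c.\ convex function $\widehat\ph$ with $\widehat\ph\le\ph$ on $U$ such that
$$(U_\ve\times V)\cap\gph\partial\ph=(U\times V)\cap\gph\partial\widehat\ph,\qquad U_\ve:=\{x\in U\mid\ph(x)<\ph(\ox)+\ve\},$$
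and $\ph(x)=\widehat\ph(x)$ for every pair $(x,x^*)$ in this common set.
\end{Definition}

Following \cite{Rtests}, define the {\em modulus of convexity} $\cnv\ph(\ox|\ox^*)$ as the supremum of those $\sigma\in\R$ for which there is $\ve>0$ such that
\begin{equation}\label{level}
\ph(x')\ge\ph(x)+\la x^*,x'-x\ra+\frac\sigma2\|x'-x\|^2
\end{equation}
whenever $\|x'-\ox\|\le\ve$, $x^*\in\partial\ph(x)$, $\|x-\ox\|<\ve$, $\|x^*-\ox^*\|<\ve$, and $\ph(x)<\ph(\ox)+\ve$. {\em Prox-regularity} at $\ox$ for $\ox^*$ means that some such $\sigma$ exists. In any Banach space, variational convexity implies \eqref{level} with $\sigma=0$; see \cite[Theorem~3.4, (i)$\Rightarrow$(ii)]{KKMP}.

As in \cite{PR}, the point $\ox$ is a {\em tilt-stable local minimizer} of $\ph-\ox^*$ with modulus $\kappa>0$ if, for some $\gamma>0$, the mapping
$$S_\gamma(x^*):=\argmin\{\ph(x)-\la x^*,x\ra\mid\|x-\ox\|\le\gamma\}$$
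is single-valued and $\kappa$-Lipschitz on an open ball $V$ around $\ox^*$, with $S_\gamma(\ox^*)=\ox$. The {\em exact modulus} is the infimum of such $\kappa$. We need a known growth property; cf.\ \cite{MN}.

\begin{Lemma}\label{tilt}
In this situation, let $x^*\in V$ satisfy $S_\gamma(x^*)=\ox$. Then
$$\ph(x)\ge\ph(\ox)+\la x^*,x-\ox\ra+\frac1{2\kappa}\|x-\ox\|^2\quad\text{for all $x$ near }\ox.$$
\end{Lemma}
\begin{proof}
The convex function $g(y^*):=\sup_{\|x-\ox\|\le\gamma}\{\la y^*,x\ra-\ph(x)\}$ has the subgradient $S_\gamma(y^*)$ at each $y^*\in V$. Integration along a segment gives, for small $z^*$ and $\|x-\ox\|\le\gamma$,
$$\la x^*+z^*,x\ra-\ph(x)\le g(x^*+z^*)\le\la x^*+z^*,\ox\ra-\ph(\ox)+\frac\kappa2\|z^*\|^2.$$
Take $z^*$ with $\|z^*\|=\|x-\ox\|/\kappa$ and $\la z^*,x-\ox\ra=\|x-\ox\|^2/\kappa$.
\end{proof}

\medskip\noindent{\bf The spaces.}
Let $N$ be a smooth closed Riemannian manifold of dimension $n$, isometrically embedded in some $\R^L$. Throughout the paper,
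$$1\le m<n,\qquad k:=n-m,\qquad 1<p<\infty,\qquad s>\frac kp,\qquad s_*:=\max\Big\{\frac np,\;2+\frac kp\Big\}.$$
Let $H^{s,p}$ be the Bessel potential space of $m$-forms on $N$, with any of its equivalent norms, and put
$$X:=(H^{s,p})^*.$$
This is a reflexive space of $m$-currents with $X^*=H^{s,p}$. The norms of both $X$ and $X^*$ are written $\|\cdot\|$. We use the standard embedding and complex interpolation theorems for these spaces \cite{Tri}.

For a Radon measure $\mu$ on $N$, put $D(\mu):=\sup r^{-m}\mu(B_r(x))$, the supremum being over all open balls of $\R^L$. Note that $\mu(N)\le CD(\mu)$. The following trace inequality is classical; cf.\ \cite[Chapter~7]{AH}. We include a proof because the power of $D(\mu)$ matters below.

\begin{Lemma}\label{trace}
Let $1\le\ell<\infty$ and $t>\max\{k/p,\;n/p-m/\ell\}$. Then smooth tensor fields $f$ of a given type on $N$ satisfy
$$\|f\|_{L^\ell(\mu)}\le CD(\mu)^{1/\ell}\|f\|_{H^{t,p}},$$
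where $C$ is independent of $f$ and $\mu$.
\end{Lemma}
\begin{proof}
H\"older's inequality reduces the case $\ell<p$ to $\ell=p$, so let $\ell\ge p$. By a partition of unity, we may take $f$ to be a function on $\R^n$. Its Littlewood--Paley pieces $f_j$, $j\ge0$, satisfy $\|f_j\|_{L^p}\le C2^{-jt}\|f\|_{H^{t,p}}$ and $f_j=f_j*\psi_j$, where $\psi_j=2^{jn}\psi(2^j\cdot)$ for a fixed Schwartz function $\psi$. We have $\int|\psi_j(x-z)|\,d\mu(x)\le C2^{jk}D(\mu)$ for every $z$. Hence the inequalities of Jensen and Bernstein give
$$\|f_j\|_{L^\ell(\mu)}\le C\big(2^{jk}D(\mu)\big)^{1/\ell}\|f_j\|_{L^\ell}\le CD(\mu)^{1/\ell}\,2^{j(n/p-m/\ell-t)}\|f\|_{H^{t,p}}.$$
It remains to sum over $j$.
\end{proof}

\medskip\noindent{\bf The area functional.}
Let $\Z$ be the group of integral $m$-currents in $N$ without boundary. For $S\in\Z$, denote its mass measure by $\mu_S$ and its mass by $\M(S)$, and put $D(S):=D(\mu_S)$. The {\em flat distance} is given by $\F(S):=\inf\{\M(A)+\M(B)\mid S=A+\partial B\}$, with $A$ and $B$ integral currents in $N$. The {\em area functional} on $X$ is
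$$\A(S):=\begin{cases}\M(S)&\text{if }S\in\Z\cap X,\\ \infty&\text{otherwise.}\end{cases}$$
The {\em first variation} of $S\in\Z$ along a smooth vector field $\xi$ is $\delta S(\xi):=\int\operatorname{div}_S\xi\,d\mu_S$. It is the derivative of the mass along the flow of $\xi$. If $\delta S(\xi)=-\int H_S\cdot\xi\,d\mu_S$ for all smooth fields on $\R^L$, then $H_S$ is the {\em generalized mean curvature} of $S$ in $\R^L$.

Fix a nonempty smooth, closed, oriented, embedded $m$-dimensional submanifold $\Sigma\subset N$. Let $T$ be the current of integration over $\Sigma$. Then $T\in X$ by Lemma~\ref{trace}. The normal exponential map $\Psi(x,y):=\exp_xy$ provides coordinates $(x,y)$ on a tube around $\Sigma$, with projection $\pi$ onto $\Sigma$. Fix a small $\delta_0>0$. For a normal section $u$ with $\|u\|_{C^1}\le\delta_0$, let $T_u\in\Z$ be the image of $T$ under $\Psi_u(x):=\Psi(x,u(x))$. Since $\pi\circ\Psi_u$ is the identity and $\pi$ is Lipschitz, we have
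\begin{equation}\label{push}
D\big((\Psi_u)_\#\mu_T\big)\le C
\end{equation}
uniformly in $u$. If $\vol$ is the volume form of $\Sigma$ and $g$ is smooth with compact support in the tube, then
\begin{equation}\label{potential}
\la g\,\pi^*\vol,T_u\ra=\int_\Sigma g\big(x,u(x)\big).
\end{equation}

We quote four results of geometric measure theory.
\begin{itemize}
\item[\bf(G1)] {\em Compactness} \cite[4.2.17]{Fed}. A sequence in $\Z$ with bounded masses has a subsequence converging to an element of $\Z$ in the flat distance, and hence as currents. The mass is l.s.c.\ under convergence of currents. In particular, $\A$ is weakly sequentially l.s.c.\ on $X$.
\item[\bf(G2)] {\em Reshetnyak's continuity theorem} \cite[Theorem~2.39]{AFP}. If $S_j,S\in\Z$, $S_j\to S$ as currents, and $\M(S_j)\to\M(S)$, then the associated varifolds converge. Thus $\mu_{S_j}\to\mu_S$ weakly$^*$ and $\delta S_j(\xi)\to\delta S(\xi)$.
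\item[\bf(G3)] {\em Monotonicity} \cite[Theorem~17.7]{Sim}. If $H_S\in L^q(\mu_S)$ with $q>m$, then for $0<r<r_0$,
$$\big(r^{-m}\mu_S(B_r(x))\big)^{1/q}\le\big(r_0^{-m}\mu_S(B_{r_0}(x))\big)^{1/q}+\frac{r_0^{1-m/q}}{q-m}\|H_S\|_{L^q(\mu_S)}.$$
\item[\bf(G4)] {\em Allard's theorem} \cite{All}, \cite[Theorem~24.2]{Sim}. Let $S_j\in\Z$ converge to $T$ as currents, with $\M(S_j)\to\M(T)$ and $\sup_j\|H_{S_j}\|_{L^q(\mu_{S_j})}<\infty$ for some $q>\max\{m,2\}$. Then $S_j=T_{u_j}$ for large $j$, where $\|u_j\|_{C^1}\to0$.
\end{itemize}
Statement (G4) is the usual sequential form of the cited theorem. Indeed, (G2) and (G3) give Hausdorff convergence of the supports, and mass ratios close to one on balls of a fixed small radius. Allard's theorem then gives graphs with uniform $C^{1,1-m/q}$ bounds, and the constancy theorem determines the current on each component.

\medskip\noindent{\bf Variations of graphs.}
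For a smooth $m$-form $\beta$, Cartan's formula and Stokes' theorem give
\begin{equation}\label{Iu}
\frac d{dt}\Big|_{t=0}\la\beta,T_{u+th}\ra=\int_\Sigma\big\la d\beta\circ\Psi_u,\;\Theta(x,u,\nabla u)h\big\ra=:\la\beta,I_uh\ra.
\end{equation}
Here $\Theta(x,u,\nabla u)h$ is the exterior product of $\partial_y\Psi(x,u)h$ with the image of the orienting $m$-vector of $\Sigma$ under $D\Psi_u$. It is linear in $h$ and smooth in its other arguments. By approximation, \eqref{Iu} holds for sections of class $C^1$. We write $I:=I_0$.

Given a smooth $m$-form $\oo$, put
$$E(u):=\M(T_u)-\la\oo,T_u\ra,\qquad Q(h):=E''(0)(h,h).$$
The functional $E$ is the integral of a smooth function of $(x,u,\nabla u)$. Hence $Q$ extends continuously to normal sections of class $H^1=W^{1,2}$, and
\begin{equation}\label{E2}
|E''(u)(h,h)-Q(h)|\le C\|u\|_{C^1}\|h\|_{H^1}^2.
\end{equation}

\begin{Definition}
The submanifold $\Sigma$ is {\em critical} for $\oo$ if $E'(0)=0$. It is {\em strictly stable} for $\oo$ if, in addition, there is $\tau>0$ with $Q(h)\ge\tau\|h\|_{L^2}^2$ for all $h\in H^1$.
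\end{Definition}

For $\oo=0$ these are the classical notions of a minimal and a strictly stable minimal submanifold, and $Q$ is the Jacobi form. {\em From now on, $\oo$ is smooth and $\Sigma$ is critical for $\oo$.}

We shall use two special forms. Dividing the simple form $\pi^*\vol$ by its length and cutting it off gives a smooth form $\vartheta$ with $|\vartheta|\le1$ and $\la\vartheta,T\ra=\M(T)$. Therefore
\begin{equation}\label{calib}
\A(R)\ge\la\vartheta,R\ra\ge\A(T)-\|\vartheta\|\,\|R-T\|\quad\text{for all }R\in X.
\end{equation}
Next, take a smooth function $\eta$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For small $t>0$, put $\beta_t:=\frac12|y|^2\eta(|y|/t)\,\pi^*\vol$. By \eqref{potential},
\begin{equation}\label{beta}
\la\beta_t,T_u\ra=\tfrac12\|u\|_{L^2}^2\quad\text{whenever }\sup|u|\le t.
\end{equation}

\section{Subgradients of the Area Functional}\label{sub}

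In this section and the next one, we assume that $s>s_*$. Fix $s'\in(s_*,s)$ and $q>\max\{m,2\}$ such that
$$s'-1>\frac np-\frac mq\qquad\text{and}\qquad s'-2>\frac np-\frac{2m}q.$$
If $m\ge2$, any $q$ close to $m$ will do, since $s'>n/p$. If $m=1$, any $q$ close to $2$ will do, since $s'>2+k/p>1+n/p$. Let $q'$ be the exponent conjugate to $q$, and write $\|\beta\|':=\|\beta\|_{H^{s',p}}$. Lemma~\ref{trace} and the Sobolev embedding give, for smooth $\beta$ and some $\alpha\in(0,1)$,
\begin{equation}\label{traces}
\|\nabla\beta\|_{L^q(\mu)}\le CD(\mu)^{1/q}\|\beta\|',\quad
\|\nabla^2\beta\|_{L^{q/2}(\mu)}\le CD(\mu)^{2/q}\|\beta\|',\quad
\|\beta\|_{C^{0,\alpha}}\le C\|\beta\|'.
\end{equation}
In particular, $\Z\subset X$. Equip $\Z$ with the metric
$$\varrho(R,S):=\|R-S\|+\F(R-S).$$
The embedding of $H^{s,p}$ into $H^{s',p}$ is compact. Together with (G1), this gives the following principle.
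\begin{itemize}
\item[\bf(K)] A sequence that is bounded in $(H^{s',p})^*$ and converges as currents also converges in $X$. Consequently, the sets $\{S\in\Z\mid\M(S)\le a\}$ are $\varrho$-compact, and on them convergence as currents implies $\varrho$-convergence.
\end{itemize}

The first lemma shows that cycles with bounded mass ratios move differentiably in $X$.

\begin{Lemma}\label{flow}
Let $S\in\Z$ satisfy $D(S)<\infty$. Let $\xi$ be a smooth vector field on $N$, and let $S^t$ be the image of $S$ under its flow at time $t$. The current $L_\xi S$ defined by $\la\beta,L_\xi S\ra:=\la\iota_\xi d\beta,S\ra$ satisfies
\begin{equation}\label{Lie}
|\la\beta,L_\xi S\ra|\le CD(S)^{1/q}\|\xi\|_{L^{q'}(\mu_S)}\|\beta\|'.
\end{equation}
Moreover, $(S^t-S)/t\to L_\xi S$ in $X$ as $t\to0$, and
\begin{equation}\label{speed}
\limsup_{t\to0}\frac{\varrho(S^t,S)}{|t|}\le CD(S)^{1/q}\|\xi\|_{L^{q'}(\mu_S)}.
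\end{equation}
The constants are independent of $S$ and $\xi$.
\end{Lemma}
\begin{proof}
Estimate \eqref{Lie} follows from H\"older's inequality and \eqref{traces}. Since $S$ has no boundary, Cartan's formula gives $\la\beta,S^t-S\ra=\int_0^t\la\beta,L_\xi S^\tau\ra\,d\tau$. For small $\tau$ we have $D(S^\tau)\le2D(S)$. Thus the difference quotients are bounded in $(H^{s',p})^*$, and they converge in $X$ by (K). The homotopy formula gives
$$\limsup_{t\to0}\frac{\F(S^t-S)}{|t|}\le\int|\xi|\,d\mu_S\le CD(S)^{1/q}\|\xi\|_{L^{q'}(\mu_S)},$$
and \eqref{speed} follows.
\end{proof}

\begin{Definition}
A pair $(S,\omega)\in\Z\times X^*$ is {\em stationary} if $D(S)<\infty$ and
\begin{equation}\label{EL}
\delta S(\xi)=\la\omega,L_\xi S\ra\quad\text{for all smooth vector fields $\xi$ on }N.
\end{equation}
A cycle $S\in\Z$ is {\em $\Lambda$-calm} if $\M(R)\ge\M(S)-\Lambda\varrho(R,S)$ for all $R$ in some $\varrho$-neighborhood of $S$ in $\Z$.
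\end{Definition}

For $S=T$, both sides of \eqref{EL} depend only on the normal component of $\xi$ along $\Sigma$. Hence $(T,\oo)$ is stationary.

We have no control of the neighborhood in the definition of calmness, so it is essential that the next estimate does not depend on it. The proof combines the cone comparison for almost minimal currents \cite{Bom} with an absorption argument. For hypersurfaces, density bounds under Sobolev forcing were obtained by Sch\"atzle \cite{Sch}.

\begin{Lemma}\label{curv}
Suppose that $S$ is $\Lambda$-calm, or that $(S,\omega)$ is stationary with $\|\omega\|\le\Lambda$. Then $S$ has a generalized mean curvature, and
$$D(S)+\|H_S\|_{L^q(\mu_S)}^q\le C_\Lambda\M(S),$$
where $C_\Lambda$ is independent of $S$ and $\omega$.
\end{Lemma}
\begin{proof}
We proceed in three steps.

\medskip\noindent{\bf Claim 1:} {\em If $S$ is $\Lambda$-calm, then $D(S)<\infty$.}\\[1ex]
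Let $B$ be the geodesic ball with center $x\in N$ and small radius $r$. Every $Z\in\Z$ supported in $\overline B$ satisfies
\begin{equation}\label{small}
\varrho(Z,0)\le Cr^\alpha\M(Z).
\end{equation}
Indeed, forms with constant coefficients in normal coordinates are exact, so $Z$ annihilates them. Subtracting such a form from a test form and using the H\"older bound in \eqref{traces} gives $\|Z\|\le Cr^\alpha\M(Z)$. The cone over $Z$ gives $\F(Z)\le Cr\M(Z)$.

Let $S_B$ be the restriction of $S$ to $B$, and put $f(r):=\mu_S(B)$. By slicing, for almost every $r$ the current $\partial S_B$ is integral and has mass at most $f'(r)$. The geodesic cone $K$ over it, with vertex $x$, satisfies
$$\partial K=\partial S_B,\qquad\M(K)\le(1+Cr)\frac rm f'(r).$$
The cycle $R:=S-S_B+K$ has mass at most $\M(S)-f(r)+\M(K)$. If $\M(K)\le f(r)$, then \eqref{small} gives $\varrho(R,S)\le Cr^\alpha f(r)\le Cr^\alpha\M(S)$. Calmness therefore applies for $r$ below some $r_1>0$ that depends on $S$ but not on $x$, and it yields
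$$\M(K)\ge(1-C\Lambda r^\alpha)f(r).$$
This inequality is trivial if $\M(K)>f(r)$. Thus $f'(r)/f(r)\ge m/r-C(1+\Lambda)r^{\alpha-1}$ for almost every $r<r_1$ with $f(r)>0$. Since $\log f$ is nondecreasing, integration bounds $r^{-m}f(r)$ by a constant multiple of $r_1^{-m}\M(S)$, uniformly in $x$ and $r<r_1$. The geodesic and Euclidean distances on $N$ are equivalent, so the claim follows.

\medskip\noindent{\bf Claim 2:} {\em Under either hypothesis, $\|H_S\|_{L^q(\mu_S)}\le C(1+\Lambda)D(S)^{1/q}$.}\\[1ex]
For fields $\xi$ tangent to $N$, we have
$$|\delta S(\xi)|\le C\Lambda D(S)^{1/q}\|\xi\|_{L^{q'}(\mu_S)}.$$
For a calm cycle this follows from Claim~1 and \eqref{speed}, and for a stationary pair it follows from \eqref{Lie}. The component normal to $N$ of a field $\xi$ on $\R^L$ contributes at most $C\int|\xi|\,d\mu_S$ to the first variation, because the second fundamental form of $N$ is bounded. H\"older's inequality and $L^q$-duality prove the claim.

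\medskip\noindent{\bf Claim 3:} {\em We have $D(S)\le C_\Lambda\M(S)$.}\\[1ex]
Use (G3) for radii below $r_0$, and the total mass for larger radii. With Claim~2 this gives
$$D(S)^{1/q}\le\big(r_0^{-m}\M(S)\big)^{1/q}+C(1+\Lambda)r_0^{1-m/q}D(S)^{1/q}.$$
Choose $r_0$, depending on $\Lambda$, so that the coefficient of the last term is $1/2$. This term is finite and can be absorbed on the left. Claims~2 and 3 prove the lemma.
\end{proof}

\begin{Theorem}\label{stat}
Let $s>s_*$. Then every pair $(S,\omega)\in\gph\partial\A$ is stationary.
\end{Theorem}
\begin{proof}
Suppose first that $\omega\in\widehat\partial\A(S)$. Then $S$ is $(\|\omega\|+1)$-calm, so $D(S)<\infty$. Lemma~\ref{flow} gives $\M(S^t)\ge\M(S)+t\la\omega,L_\xi S\ra+o(|t|)$ for both signs of $t$. This is \eqref{EL}.

In general, take $\omega_j\in\widehat\partial\A(S_j)$ converging weakly to $\omega$, with $S_j\to S$ and $\M(S_j)\to\M(S)$. The norms $\|\omega_j\|$ are bounded, and hence so are the numbers $D(S_j)$ by Lemma~\ref{curv}. By (G2), we have $D(S)<\infty$ and $\delta S_j(\xi)\to\delta S(\xi)$. By \eqref{Lie} and (K), we have $L_\xi S_j\to L_\xi S$ in the norm of $X$. We can therefore pass to the limit in $\delta S_j(\xi)=\la\omega_j,L_\xi S_j\ra$.
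\end{proof}

\section{Characterization of Variational Convexity via the Second Variation}\label{second}

We keep the assumption $s>s_*$. The first lemma says that $u\mapsto T_u$ has a Lipschitz derivative with respect to the $H^1$ norm. This is where the traces of second derivatives of the tilts are needed.

\begin{Lemma}\label{chart}
If $\|u\|_{C^1},\|v\|_{C^1}\le\delta_0$, then
\begin{gather}
\|I_uh\|\le C\|h\|_{L^2},\qquad\|I_vh-I_uh\|\le C\|v-u\|_{H^1}\|h\|_{H^1},\label{chart1}\\
\|T_v-T_u-I_u(v-u)\|\le C\|v-u\|_{H^1}^2,\qquad\F(T_v-T_u)\le C\|v-u\|_{L^2}.\label{chart2}
\end{gather}
Moreover, $I\colon L^2\to X$ is injective.
\end{Lemma}
\begin{proof}
The first estimate follows from \eqref{Iu}, \eqref{push}, \eqref{traces}, and $q'<2$. Put $w:=v-u$ and $u_t:=u+tw$. Differentiating \eqref{Iu} for a smooth form $\beta$ gives
\begin{equation}\label{pointwise}
\Big|\frac d{dt}\la\beta,I_{u_t}h\ra\Big|\le C\int_\Sigma\Big(\big(|\nabla^2\beta|\circ\Psi_{u_t}\big)|w|+\big(|\nabla\beta|\circ\Psi_{u_t}\big)\big(|w|+|\nabla w|\big)\Big)|h|.
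\end{equation}
Since $q>\max\{m,2\}$, the space $H^1(\Sigma)$ embeds into $L^\ell(\Sigma)$ for $\ell:=2q/(q-2)$. Apply H\"older's inequality with the exponents $(q/2,\ell,\ell)$ to the first term and $(q,2,\ell)$ to the second. By \eqref{push} and \eqref{traces}, the right-hand side of \eqref{pointwise} is at most $C\|\beta\|\,\|w\|_{H^1}\|h\|_{H^1}$. This proves \eqref{chart1}.

The first estimate in \eqref{chart2} now follows from $\la\beta,T_v-T_u\ra=\int_0^1\la\beta,I_{u_t}w\ra\,dt$. The second follows from the homotopy formula for $\Psi_{u_t}$.

Finally, let $z$ be a smooth normal section. Take $\beta=g\,\pi^*\vol$ with $g(x,y)=z(x)\cdot y$ near $\Sigma$. By \eqref{potential}, we have $\la\beta,Ih\ra=\int_\Sigma z\cdot h$. Hence $I$ is injective.
\end{proof}

Define
\begin{equation}\label{sigma}
\os:=\inf\Big\{\frac{Q(h)}{\|Ih\|^2}\;\Big|\;h\in H^1,\ h\ne0\Big\},\qquad\text{where}\quad\|Ih\|=\sup_{\beta\text{ smooth},\ \|\beta\|\le1}\int_\Sigma\iota_hd\beta.
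\end{equation}

\begin{Lemma}\label{coerc}
The number $\os$ is finite. For each $\sigma<\os$ there is $c_0>0$ such that
\begin{equation}\label{coercive}
Q(h)-\sigma\|Ih\|^2\ge c_0\|h\|_{H^1}^2\quad\text{for all }h\in H^1.
\end{equation}
Furthermore, $\os>0$ if and only if $\Sigma$ is strictly stable for $\oo$.
\end{Lemma}
\begin{proof}
The second variation of the area is $\int_\Sigma|\nabla h|^2$ plus terms of order zero. By \eqref{pointwise}, the contribution of $\oo$ to $Q(h)$ is bounded by $C\int_\Sigma(|h|+|\nabla h|)|h|$. Hence $Q(h)\ge\frac12\|h\|_{H^1}^2-C\|h\|_{L^2}^2$.

The embedding $H^1\subset L^2$ is compact and $I\colon L^2\to X$ is continuous and injective. By Ehrling's lemma, for every $\tau>0$ we have $\|h\|_{L^2}^2\le\tau\|h\|_{H^1}^2+C_\tau\|Ih\|^2$. Consequently,
$$\|h\|_{H^1}^2\le4Q(h)+C\|Ih\|^2,$$
and so $\os$ is finite. Combining this with $(\os-\sigma)\|Ih\|^2\le Q(h)-\sigma\|Ih\|^2$ gives \eqref{coercive}. If $\os>0$, then \eqref{coercive} with $\sigma=0$ gives strict stability. The converse follows from $\|Ih\|\le C\|h\|_{L^2}$.
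\end{proof}

The next theorem is the central estimate of the paper. It does not assume that $\Sigma$ is stable.

\begin{Theorem}\label{growth}
Let $s>s_*$, let $\Sigma$ be critical for the smooth form $\oo$, and let $\sigma<\os$. Then there are $\ve,c>0$ such that
\begin{equation}\label{uniform}
\M(R)\ge\M(S)+\la\omega,R-S\ra+\frac\sigma2\|R-S\|^2+c\min\{\F(R-S),1\}^2
\end{equation}
for every $R\in\Z$ with $\|R-T\|\le\ve$ and every stationary pair $(S,\omega)$ satisfying
\begin{equation}\label{att}
\|S-T\|<\ve,\qquad\|\omega-\oo\|<\ve,\qquad\M(S)<\M(T)+\ve.
\end{equation}
In particular, $\oo\in\widehat\partial\A(T)$.
\end{Theorem}
\begin{proof}
We first treat graphs and then reduce the general case to them.

\medskip\noindent{\bf Claim 1:} {\em There are $\delta,c>0$ such that \eqref{uniform} holds for $S=T_u$ and $R=T_v$ whenever $(T_u,\omega)$ is stationary and $\|u\|_{C^1},\|v\|_{C^1},\|\omega-\oo\|\le\delta$.}\\[1ex]
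Let $h$ be a smooth normal section. Choose a vector field on $N$ whose flow near $\Sigma$ is $(x,y)\mapsto(x,y+th(x))$. For this field, \eqref{EL} reads
$$E'(u)h=\la\omega-\oo,I_uh\ra.$$
By density, this identity also holds for $h:=v-u$. Using \eqref{E2} and \eqref{chart2}, we obtain
\begin{align*}
\M(T_v)-\M(T_u)-\la\omega,T_v-T_u\ra&=\big[E(v)-E(u)-E'(u)h\big]-\la\omega-\oo,T_v-T_u-I_uh\ra\\
&\ge\tfrac12Q(h)-C\delta\|h\|_{H^1}^2.
\end{align*}
Lemma~\ref{chart} also gives $\|T_v-T_u-Ih\|\le C\delta\|h\|_{H^1}$, and hence
$$\big|\|T_v-T_u\|^2-\|Ih\|^2\big|\le C\delta\|h\|_{H^1}^2.$$
For small $\delta$, these two estimates and \eqref{coercive} yield
$$\M(T_v)-\M(T_u)-\la\omega,T_v-T_u\ra-\frac\sigma2\|T_v-T_u\|^2\ge\frac{c_0}4\|h\|_{H^1}^2.$$
The claim follows from the flat estimate in \eqref{chart2}.

\medskip
Fix this $c$, and suppose that the theorem fails for every $\ve=1/j$. Then there are stationary pairs $(S_j,\omega_j)\to(T,\oo)$ with $\limsup_j\M(S_j)\le\M(T)$, and cycles $R_j\to T$ in $X$, such that $G_j(R_j)<0$, where
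$$G_j(R):=\M(R)-\M(S_j)-\la\omega_j,R-S_j\ra-\frac\sigma2\|R-S_j\|^2-c\min\{\F(R-S_j),1\}^2.$$
Lower semicontinuity gives $\M(S_j)\to\M(T)$, and $G_j(R_j)<0$ bounds the masses of $R_j$. By (K), both $S_j$ and $R_j$ converge to $T$ in the metric $\varrho$. In particular, $G_j(T)\to0$.

\medskip\noindent{\bf Claim 2:} {\em There is $\Lambda>0$ such that, for large $j$, we can find $\Lambda$-calm cycles $W_j$ with $G_j(W_j)<0$, $\varrho(W_j,T)\to0$, and $\M(W_j)\to\M(T)$.}\\[1ex]
On the set $\Omega:=\{R\in\Z\mid\|R-T\|\le1\}$, the functions $G_j-\M$ are bounded and $\varrho$-Lipschitz with a common constant $\Lambda_0$. Put $\Lambda_1:=\Lambda_0+\|\vartheta\|$. By \eqref{calib},
$$G_j(R)\ge G_j(T)-\Lambda_1\varrho(R,T)\quad\text{for all }R\in\Omega.$$
By (K) and the lower semicontinuity of the mass, $G_j+(\Lambda_1+1)\varrho(\cdot,R_j)$ has a minimizer $W_j$ on $\Omega$. Comparison with $R_j$ gives
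$$0>G_j(W_j)+(\Lambda_1+1)\varrho(W_j,R_j)\ge G_j(T)+\varrho(W_j,T)-(\Lambda_1+1)\varrho(R_j,T).$$
Thus $G_j(W_j)<0$ and $\varrho(W_j,T)\to0$. These two facts imply $\limsup_j\M(W_j)\le\M(T)$, so the masses converge. For large $j$ we have $\|W_j-T\|<1$, and then the minimality of $W_j$ shows that it is $(\Lambda_0+\Lambda_1+1)$-calm. This proves the claim.

\medskip
By Lemma~\ref{curv}, the mean curvatures of $S_j$ and $W_j$ are bounded in $L^q$. Hence (G4) gives $S_j=T_{u_j}$ and $W_j=T_{v_j}$ with $u_j,v_j\to0$ in $C^1$. Claim~1 now yields $G_j(W_j)\ge0$ for large $j$, which contradicts Claim~2.

The last assertion of the theorem follows from \eqref{uniform} with $(S,\omega)=(T,\oo)$.
\end{proof}

We can now state the characterization.

\begin{Theorem}\label{main}
Let $s>\max\{n/p,\,2+k/p\}$, let $\Sigma$ be critical for the smooth form $\oo$, and let $\os$ be given by \eqref{sigma}. Then $\A$ is prox-regular at $T$ for $\oo$, with
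$$\cnv\A(T|\oo)=\os.$$
Moreover, the following assertions are equivalent:
\begin{itemize}
\item[\bf(i)] $\A$ is variationally convex at $T$ for $\oo$.
\item[\bf(ii)] $T$ is a tilt-stable local minimizer of $\A-\oo$.
\item[\bf(iii)] $\Sigma$ is strictly stable for $\oo$.
\end{itemize}
When they hold, the exact modulus of tilt stability is $1/\os$.
\end{Theorem}
\begin{proof}
Theorems~\ref{stat} and \ref{growth} give \eqref{level} for every $\sigma<\os$. Conversely, suppose that
\begin{equation}\label{one}
\A(R)\ge\A(T)+\la\oo,R-T\ra+\frac\sigma2\|R-T\|^2\quad\text{for all $R$ near }T.
\end{equation}
Take $R=T_{th}$ with $h$ smooth, divide by $t^2$, and let $t\to0$. By \eqref{chart2}, we get $Q(h)\ge\sigma\|Ih\|^2$. Thus \eqref{one} forces $\sigma\le\os$, and the formula for the modulus of convexity follows.

To verify {\bf(ii)}$\Longrightarrow${\bf(iii)}, let $\kappa$ be a modulus of tilt stability. Lemma~\ref{tilt} gives \eqref{one} with $\sigma=1/\kappa$. Hence $\os\ge1/\kappa>0$, and Lemma~\ref{coerc} applies.

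To verify {\bf(i)}$\Longrightarrow${\bf(iii)}, fix one of the forms $\beta_t$. By \eqref{beta}, the submanifold $\Sigma$ is critical for $\oo+\tau\beta_t$ for every $\tau$. Theorem~\ref{growth}, applied to this form, shows that it belongs to $\partial\A(T)$. If $\tau>0$ is small, then \eqref{level} with $\sigma=0$ applies to this subgradient, so $T$ is a local minimizer of $\A-\oo-\tau\beta_t$. Testing with $T_{rh}$ and letting $r\to0$ gives $Q(h)\ge\tau\|h\|_{L^2}^2$.

Finally, assume {\bf(iii)}. Fix $\sigma\in(0,\os)$ and take $\ve$ from Theorem~\ref{growth}. For each $\omega\in X^*$, principle (K) provides a minimizer $S(\omega)$ of $\A-\omega$ on the closed ball of radius $\ve$ around $T$. Comparison with $T$, together with \eqref{uniform} at $(T,\oo)$, gives
$$\M(S(\omega))\le\M(T)+\la\omega,S(\omega)-T\ra,\qquad\|S(\omega)-T\|\le\frac2\sigma\|\omega-\oo\|.$$
Hence $S(\oo)=T$, and there is an open ball $V$ around $\oo$ such that $(S(\omega),\omega)$ satisfies \eqref{att} for all $\omega\in V$. Since $S(\omega)$ is an interior minimizer, we have $\omega\in\widehat\partial\A(S(\omega))$, and this pair is stationary.

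By \eqref{uniform}, if a stationary pair $(S,\omega)$ satisfies \eqref{att}, then $S$ is the unique minimizer of $\A-\omega$ on the ball. Let $U$ be the open ball of radius $\ve$ around $T$. We conclude that
\begin{equation}\label{graph}
(U_\ve\times V)\cap\gph\partial\A=\{(S(\omega),\omega)\mid\omega\in V\}.
\end{equation}
Adding the inequalities \eqref{uniform} for two such pairs gives
$$\sigma\|S(\omega_1)-S(\omega_2)\|^2\le\la\omega_1-\omega_2,S(\omega_1)-S(\omega_2)\ra.$$
Thus $S(\cdot)$ is $(1/\sigma)$-Lipschitz on $V$. This proves {\bf(ii)} and, since $\sigma\in(0,\os)$ was arbitrary, the formula for the exact modulus.

To prove {\bf(i)}, we use the convex minorant of \cite{R19,KKMP}:
\begin{equation}\label{model}
\widehat\A(R):=\sup_{\omega\in V}\big\{\A(S(\omega))+\la\omega,R-S(\omega)\ra\big\},\qquad R\in X.
\end{equation}
This function is convex and Lipschitz, and $\widehat\A\le\A$ on $U$ by \eqref{uniform}. It follows that $\widehat\A(S(\omega))=\A(S(\omega))$ and $\omega\in\partial\widehat\A(S(\omega))$ for all $\omega\in V$. Conversely, let $\omega\in V\cap\partial\widehat\A(R)$. The monotonicity of $\partial\widehat\A$ gives $\la\beta,S(\omega+t\beta)-R\ra\ge0$ for every $\beta\in X^*$ and all small $t>0$. Letting $t\downarrow0$ shows that $R=S(\omega)$. Therefore $(U\times V)\cap\gph\partial\widehat\A$ is the set \eqref{graph}, which proves {\bf(i)}.
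\end{proof}

The link between variational convexity and Moreau envelopes was found in \cite{KMP,KKMP}, and the link with the proximal point method in \cite{R19}. For the area, both can be made explicit in any of our norms. Put
$$e_\lambda\A(R):=\min_{S\in X}\Big\{\A(S)+\frac1{2\lambda}\|S-R\|^2\Big\},$$
and let $P_\lambda\A(R)$ be the set of minimizers, which is nonempty by (K). The starting point in the next result need not be integral or have finite mass.

\begin{Corollary}\label{moreau}
Let $s>s_*$, let $\Sigma$ be strictly stable for $\oo=0$, and let $0<\sigma<\os$. For every sufficiently small $\lambda>0$, there is a ball $O\subset X$ around $T$ such that:
\begin{itemize}
\item[\bf(i)] The envelope $e_\lambda\A$ is convex on $O$.
\item[\bf(ii)] If $S_0\in O$ and $S_i\in P_\lambda\A(S_{i-1})$ for $i\ge1$, then
$$\|S_i-T\|\le(\lambda\sigma)^{-1/2}(1+\lambda\sigma)^{1-i}\|S_0-T\|\quad\text{for all }i\ge1.$$
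\end{itemize}
\end{Corollary}
\begin{proof}
Take $\ve$, $U$, $V$, and $\widehat\A$ from the preceding proof. Fix $\lambda<\ve^2/(4\M(T))$, and let $\|R-T\|\le r$, where $r\le\ve/4$ is small. Comparison with $T$ shows that $P_\lambda\A(R)\subset U$. Hence $e_\lambda\widehat\A(R)\le e_\lambda\A(R)$.

By reflexivity, there is $S\in P_\lambda\widehat\A(R)$. Since $T$ minimizes $\widehat\A$, we have $\|S-R\|\le r$. The convex sum rule gives $\omega\in\partial\widehat\A(S)$ with
\begin{equation}\label{resolvent}
\|R-S\|=\lambda\|\omega\|,\qquad\la\omega,R-S\ra=\lambda\|\omega\|^2.
\end{equation}
If $r$ is small, then $(S,\omega)\in U\times V$. This pair therefore belongs to \eqref{graph}, and $\A(S)=\widehat\A(S)$. It follows that $e_\lambda\A(R)=e_\lambda\widehat\A(R)$ and $P_\lambda\A(R)\subset P_\lambda\widehat\A(R)$. The equality of the envelopes proves {\bf(i)}.

As long as $\|S_{i-1}-T\|\le r$, the point $S_i$ has a subgradient $\omega_i$ satisfying \eqref{resolvent} with $R=S_{i-1}$. Put $\Delta_i:=\A(S_i)-\A(T)$. Inequality \eqref{uniform} at $(T,0)$ and at $(S_i,\omega_i)$ gives
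$$\frac\sigma2\|S_i-T\|^2\le\Delta_i\le\frac{\|\omega_i\|^2}{2\sigma}.$$
For $i\ge2$, it also gives
$$\Delta_{i-1}\ge\Delta_i+\Big(\lambda+\frac{\sigma\lambda^2}2\Big)\|\omega_i\|^2\ge(1+\lambda\sigma)^2\Delta_i.$$
Since $\Delta_1\le\|S_0-T\|^2/(2\lambda)$, assertion {\bf(ii)} follows by induction if $O$ has radius $r\min\{1,\sqrt{\lambda\sigma}\}$.
\end{proof}

The mass is a convex function on real cycles, so one might expect it to serve as the convex minorant in Definition~\ref{def:vc}. The next example shows that it need not.

\begin{Example}\label{lens}
Let $N$ be the quotient of the unit sphere in $\mathbb C^2$ by the group generated by $(z,w)\mapsto(\zeta z,\zeta^2w)$, where $\zeta=e^{2\pi i/5}$. Let $\Sigma$ be the image of the circle $\{w=0\}$. Its normal sections are the functions $h\colon\R\to\mathbb C$ with $h(t+2\pi/5)=\zeta^2h(t)$. Their Fourier frequencies are congruent to $2$ modulo $5$, so for $\oo=0$,
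$$Q(h)=\int_0^{2\pi/5}\big(|h'|^2-|h|^2\big)\,dt\ge3\|h\|_{L^2}^2.$$
Thus $\A$ is variationally convex at $T$ for $0$ when $s>s_*$.

On the other hand, the circles $t\mapsto(\sqrt{1-r^2}\,e^{it},r)$, $0\le t\le2\pi$, project to cycles $Z_r$. The real cycles $Z_r/5$ converge to $T$ as $r\downarrow0$, are homologous to $T$ in arbitrarily thin tubes, and have smaller mass than $T$. Hence $T$ is not a local minimizer of the mass on real cycles, and no neighborhood of $\Sigma$ carries a calibration of $\Sigma$.
\end{Example}

\section{Failure of Variational Convexity for Lower Exponents}\label{fail}

We return to an arbitrary $s>k/p$. The two terms in $s_*$ correspond to two different obstructions. If $s\le2+k/p$, a small tilt can have an arbitrarily large normal Hessian along $\Sigma$. If $s<n/p$, a small tilt can make it profitable to add a small sphere away from $\Sigma$.

\begin{Theorem}\label{neg}
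Let $s>k/p$, and let $\Sigma$ be critical for the smooth form $\oo$. Then $\oo\in\widehat\partial\A(T)$. If $s\le2+k/p$ or $s<n/p$, then:
\begin{itemize}
\item[\bf(i)] $\A$ is neither prox-regular nor variationally convex at $T$ for $\oo$.
\item[\bf(ii)] $T$ is not a tilt-stable local minimizer of $\A-\oo$.
\end{itemize}
\end{Theorem}
\begin{proof}
Fix $s_0>\max\{s,s_*\}$ and put $X_0:=(H^{s_0,p})^*$. The space $X$ embeds continuously into $X_0$. Theorem~\ref{growth} in $X_0$ therefore gives $\A(R)\ge\A(T)+\la\oo,R-T\ra-C\|R-T\|^2$ for $R$ near $T$ in $X$. This proves the first assertion.

Let $\mathcal N$ be the linear space of smooth $m$-forms $\beta$ with $\la\beta,Ih\ra=0$ for all smooth normal sections $h$. For $\beta\in\mathcal N$, the submanifold $\Sigma$ is critical for $\oo+\beta$, and so $\oo+\beta\in\widehat\partial\A(T)$. Put $a:=s-k/p>0$.

\medskip\noindent{\bf Claim 1:} {\em If $h$ is a smooth normal section, $0<\theta\le1$, and $\theta<a$, then $\|T_{th}-T\|\le Ct^\theta$ for small $t>0$.}\\[1ex]
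Put $s_1:=s-\theta>k/p$. By Lemma~\ref{trace} with $\ell=1$ and \eqref{push}, the functional $T_{th}-T$ has norm at most $C$ on $H^{s_1,p}$. Using also \eqref{Iu}, it has norm at most $Ct$ on $H^{s_1+1,p}$. Interpolation proves the claim.

\medskip\noindent{\bf Claim 2:} {\em If $\A$ is prox-regular at $T$ for $\oo$, or if $T$ is a tilt-stable local minimizer of $\A-\oo$, then there are $\ve>0$ and $\rho\ge0$ such that}
\begin{equation}\label{bad}
\la\beta,R-T\ra\le\A(R)-\A(T)-\la\oo,R-T\ra+\rho\|R-T\|^2
\end{equation}
{\em whenever $\beta\in\mathcal N$, $\|\beta\|<\ve$, and $\|R-T\|\le\ve$.}\\[1ex]
Under prox-regularity, this is \eqref{level} at the pairs $(T,\oo+\beta)$. Assume tilt stability, with the mapping $S_\gamma$ and the ball $V$ from Section~\ref{prel}. Take $\beta\in\mathcal N$ with $\oo+\beta\in V$, and put
$$\omega_\tau:=\oo+\tau\beta,\qquad\Gamma:=\{\tau\in[0,1]\mid S_\gamma(\omega_\tau)=T\}.$$
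The set $\Gamma$ is closed and contains $0$. We show that it is open in $[0,1]$.

Let $\tau\in\Gamma$. Apply Lemma~\ref{tilt} to the competitors $T_{th}$, which converge to $T$ in $X$ by Claim~1. Since the norm of $X$ dominates that of $X_0$, the second variation for $\omega_\tau$ is bounded below by a positive multiple of $\|Ih\|_{X_0}^2$. Hence Theorem~\ref{growth} applies in $X_0$, at $(T,\omega_\tau)$, with some $\sigma>0$.

All the pairs $(T,\omega_{\tau'})$ are stationary. Thus there is a fixed $X_0$-ball around $T$ on which $T$ is the unique minimizer of $\A-\omega_{\tau'}$ for every $\tau'$ near $\tau$. By continuity, $S_\gamma(\omega_{\tau'})$ lies in this ball when $\tau'$ is close to $\tau$. Its tilted area is at most that of $T$, so it equals $T$. Therefore $\Gamma=[0,1]$, and $S_\gamma(\oo+\beta)=T$ gives \eqref{bad} with $\rho=0$.

\medskip
Variational convexity implies prox-regularity, so it remains to refute \eqref{bad}.

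\medskip\noindent{\bf Claim 3:} {\em Inequality \eqref{bad} fails if $a\le2$.}\\[1ex]
By \eqref{beta}, the forms $\beta_t$ belong to $\mathcal N$. They satisfy $|\nabla^i\beta_t|\le C_it^{2-i}$ for all $i\ge0$, and their supports have volume at most $Ct^k$. Interpolating between Sobolev norms of integer order gives
\begin{equation}\label{betanorm}
\|\beta_t\|\le Ct^{2-a}.
\end{equation}
Fix a smooth normal section $h\ne0$ with $\sup|h|\le1$. Criticality gives $E(th)-E(0)\le Ct^2$.

If $a<2$, choose $\theta\le1$ with $a/2<\theta<a$. By \eqref{betanorm}, there is a fixed $\ve_1>0$ such that $\beta=\ve_1t^{a-2}\beta_t$ is admissible in \eqref{bad} for all small $t$. Taking $R=T_{th}$ and using Claim~1, we get
$$\frac{\ve_1}2t^a\|h\|_{L^2}^2\le Ct^{2\theta}.$$
This is false for small $t$.

If $a=2$, the forms $\beta_t$ are bounded in the reflexive space $H^{s,p}$ and tend to zero in $L^p$. Hence they tend to zero weakly in $H^{s,p}$. Given $K>0$, Mazur's lemma provides a finite convex combination $\beta$ of them with $\|K\beta\|<\ve$. By \eqref{beta}, we have $\la\beta,T_{th}-T\ra=\frac12t^2\|h\|_{L^2}^2$ for all sufficiently small $t$. Then \eqref{bad} and Claim~1 with $\theta=1$ give $K\|h\|_{L^2}^2\le C$, where $C$ is independent of $K$. This is impossible.

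\medskip\noindent{\bf Claim 4:} {\em Inequality \eqref{bad} fails if $s<n/p$.}\\[1ex]
Work in a coordinate chart disjoint from $\Sigma$. Let $Z_r$ be the oriented sphere of radius $r$ about the origin in a coordinate $(m+1)$-plane. Take a smooth compactly supported $m$-form $\chi$ on $\R^n$ with $\la\chi,Z_1\ra=1$, and let $\chi_r$ be the form whose coefficients are those of $\chi$ evaluated at $x/r$. For small $r$,
$$\chi_r\in\mathcal N,\qquad\la\chi_r,Z_r\ra=r^m,\qquad\|\chi_r\|\le Cr^{n/p-s},$$
where the last bound again follows by interpolation.

Put $b:=m+s-n/p$. Then $0<b<m$, because $k/p<s<n/p$. Choose $\theta\in(b/2,b)$ and define $\ell>1$ by $m-m/\ell=\theta$, so that $s>n/p-m/\ell$. Since $D(Z_r)\le C$ and $\M(Z_r)\le Cr^m$, Lemma~\ref{trace} and H\"older's inequality give $\|Z_r\|\le Cr^\theta$.

Apply \eqref{bad} with $R=T+Z_r$ and $\beta=\ve_1r^{s-n/p}\chi_r$, where $\ve_1>0$ is small and fixed. We obtain
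$$\ve_1r^b\le Cr^m+Cr^{2\theta}.$$
This is false for small $r$, and the proof is complete.
\end{proof}

\begin{Remark}\label{flat}
Variational convexity at $T$ for $\oo$ also fails on the Banach space of real flat chains, with the limiting subdifferential defined as in \cite{KKMP}. This space embeds continuously into $X_0$ for large $s_0$. Hence the forms $\oo+K\beta_t$ are again regular subgradients at $T$. For fixed $K$, they converge to $\oo$ in $C^1$ as $t\downarrow0$, and therefore in the norm dual to the flat norm. Inequality \eqref{level} with $\sigma=0$ would then give $Q(h)\ge K\|h\|_{L^2}^2$ for every $K$, which is impossible.
\end{Remark}

Theorems~\ref{main} and \ref{neg} leave out only the exponent $s=n/p>2+k/p$. There the embedding into $C^{0,\alpha}$ and the gain $q>m$ are both lost, and we do not decide this case. It cannot occur if $m\le2p$, and so we obtain a complete classification in that range.

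\begin{Corollary}
Let $1<p<\infty$, $m\le2p$, and $s>k/p$, and let $\Sigma$ be critical for the smooth form $\oo$. Then $\A$ is prox-regular at $T$ for $\oo$ if and only if $s>2+k/p$. Moreover, the following assertions are equivalent:
\begin{itemize}
\item[\bf(i)] $\A$ is variationally convex at $T$ for $\oo$.
\item[\bf(ii)] $T$ is a tilt-stable local minimizer of $\A-\oo$.
\item[\bf(iii)] $s>2+k/p$, and $\Sigma$ is strictly stable for $\oo$.
\end{itemize}
In particular, this applies to curves and surfaces for every $p\in(1,\infty)$, and to the Hilbert scale $p=2$ whenever $m\le4$.
\end{Corollary}
\begin{proof}
The condition $m\le2p$ means that $s_*=2+k/p$. Apply Theorem~\ref{main} if $s>s_*$, and Theorem~\ref{neg} otherwise.
\end{proof}

\end{document}
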